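# Pareto-Optimal Rule Selection via Error-Free Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

In rule selection, one chooses a subset of given Horn rules so that it reproduces a given output database from a given input database. Kolaitis, Popa, and Qian (2019) studied the trade-off between the error and the size of the chosen subset. For any fixed positive bounds on premise length and conclusion arity, they showed that recognizing a Pareto optimal subset is coNP-complete and that recognizing a point of the Pareto front is DP-complete. We give a short proof of this theorem whose only external ingredient is the Cook–Levin theorem. The proof works at the point of the front where the error is zero. There, one construction handles both problems, both of their error measures, and their bi-level versions.

---

A set of rules can be judged by how many mistakes it makes on known data and by how long it is. These criteria compete, so one looks for the pairs (error, size) that cannot be improved in one coordinate without a loss in the other. Such pairs form the *Pareto front*.

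Suppose, for instance, that a bibliographic database contains three true links between author records. There are two candidate rules, each of size 3. One finds the first two links, the other finds the last two, and neither finds a false link. If missed links are tolerated and counted as errors, the front consists of $(3,0)$, $(1,3)$, and $(0,6)$. If missed links are forbidden, only $(0,6)$ remains. Minimizing first the error and then the size also gives $(0,6)$.

This agreement is general. Whenever zero error is attainable, all these notions of optimality share the point $(0,\mu)$, where $\mu$ is the least size of a subset that makes no mistakes. We show that this one point already carries the full hardness of the problem.

**Summary of Results.** We reprove the main theorem of Kolaitis, Popa, and Qian (2019) on bi-objective rule selection, their Theorem 6, together with its bi-level counterpart. From a CNF formula with $n$ variables, we build $2n+1$ rules with one-atom premises, such that $\mu=n$ if the formula is satisfiable and $\mu=n+1$ otherwise. One copy of this construction gives coNP-hardness, and three copies give DP-hardness. A small modification also recovers their completeness results for error minimization. Table 1 lists what is proved. We do not revisit their results on approximation or on fixed schemas.

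| Problem | Complexity | Original statement | Here |
|---|---|---|---|
| Pareto Opt Solution | coNP-complete | Theorem 6 | Theorem 1 |
| Pareto Front Membership | DP-complete | Theorem 6 | Theorem 1 |
| Bi-level Opt Solution | coNP-complete | Corollary 2 | Theorem 1 |
| Bi-level Opt Value | DP-complete | Corollary 2 | Theorem 1 |
| Rule-Select | NP-complete | Theorem 1 | Corollary 2 |
| Exact Rule-Select | DP-complete | Theorem 2 | Corollary 2 |

*Table 1: Each entry holds for both error measures, FP and FP+FN, and for all fixed positive bounds on premise length and conclusion arity. The schemas are part of the input.*

## Related Work

The closest work is the original proof by Kolaitis, Popa, and Qian (2019), which is the only earlier proof of the theorem known to us. Its coNP part starts from the coNP-completeness of testing whether a set cover is optimal. Its DP part starts from the DP-hardness of Exact Clique (Papadimitriou and Yannakakis 1982) and passes through reductions of Karp (1972) to Exact Set Cover. It then turns a set system with $p$ sets into rules, adding a private false positive to each set and $p$ clones of each element. A minimum cover of size $k$ corresponds to the point $(k,k)$ of the front.

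The clones are there because a selection could otherwise trade a false positive for a false negative. For example, with one set, one element, and no clones, the empty selection has cost $(1,0)$ and dominates $(1,1)$. At error zero no such trade is possible. Our proof of the theorem therefore needs neither private false positives nor clones, and it never estimates the error of an incomplete cover. It also replaces the chain of intermediate problems by a direct encoding of satisfiability.

The devices in that encoding are known. Representing a literal by its variable and the clauses it satisfies is a textbook reduction to covering problems. An extra object that covers all clauses appears, for example, in a domination gadget of Hu and Xu (2011, Section 5). Proving DP-hardness by combining optima that each take one of two values goes back to Papadimitriou and Yannakakis (1982) and Wagner (1987); see Riege and Rothe (2004) for an additive example. Duplicating one summand to tell the two apart is folklore. Our contribution is the observation that, at error zero, these devices suffice for every case of the theorem at once.

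Other formulations of rule selection are known to be NP-hard. Kimmig et al. (2017) minimize the sum of error and size. Si et al. (2019) ask for a set of Datalog rules consistent with labeled tuples, and they too encode CNF formulas. We use neither result.

## Basic Concepts and Algorithmic Problems

We use the model of Kolaitis, Popa, and Qian (2019).

**Rules.** There are two disjoint relational schemas, one for premises and one for conclusions. A database is a finite set of facts. A *rule* is a universally quantified implication from a conjunction of premise atoms to one conclusion atom. Premises may use constants and polynomial-time built-in predicates. As usual, each variable occurs in a relational atom of the premise.

For a set $\mathcal D$ of rules, $\mathrm{size}(\mathcal D)$ is the total number of premise atoms, and $\mathrm{Eval}(\mathcal D,I)$ is the set of facts that these rules derive from a premise database $I$.

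**Instances and selections.** An *instance* $K=(\mathcal C,(I,J))$ consists of a finite set $\mathcal C$ of rules, a premise database $I$, and a conclusion database $J$. It is an *$(a,r)$-instance* if each premise has at most $a$ atoms and each conclusion has arity at most $r$.

A *selection* is a subset $\mathcal D\subseteq\mathcal C$. Its *false positives* are the facts in $\mathrm{Eval}(\mathcal D,I)\setminus J$, and its *false negatives* are those in $J\setminus\mathrm{Eval}(\mathcal D,I)$. It is *error-free* if it has neither. When error-free selections exist, $\mu(K)$ denotes their least size.

**Error measures.** Under the measure FP+FN, every selection is *feasible*. Under the measure FP, only selections without false negatives are feasible, and $\mathcal C$ itself is required to be feasible. In both cases, the *error* of a feasible selection is its total number of false positives and false negatives. Its *cost* is the pair (error, size).

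**Definition 1.** In the *Pareto order*, $(e',s')$ precedes $(e,s)$ if $e'\le e$, $s'\le s$, and the pairs differ. In the *bi-level order*, $(e',s')$ precedes $(e,s)$ if $e'<e$, or if $e'=e$ and $s'<s$.

Fix an error measure and one of these orders. A pair is *optimal* for $K$ if it is the cost of a feasible selection and no feasible selection has a cost that precedes it. A selection is *optimal* if it is feasible and its cost is optimal. The optimal pairs for the Pareto order form the *Pareto front*.

**Definition 2.** Each choice of error measure and order gives two decision problems.

- The *solution problem*: given $K$ and a selection $\mathcal D$, is $\mathcal D$ optimal?
- The *value problem*: given $K$ and a pair $(e,s)$ of integers, is $(e,s)$ optimal?

For the Pareto order, these are Pareto Opt Solution and Pareto Front Membership. For the bi-level order, they are Bi-level Opt Solution and Bi-level Opt Value.

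**Complexity classes.** All reductions are polynomial-time many-one. We use the Cook–Levin theorem (Cook 1971; Levin 1973; see Arora and Barak 2009) in the following form: every language in NP reduces to the satisfiability of CNF formulas. It follows that unsatisfiability is coNP-hard.

The class DP consists of the differences $L_1\setminus L_2$ of languages in NP. The problem SAT-UNSAT asks, for CNF formulas $\varphi$ and $\psi$, whether $\varphi$ is satisfiable and $\psi$ is not. Applying the Cook–Levin theorem to $L_1$ and to $L_2$ shows that SAT-UNSAT is DP-hard.

## The Complexity of Error-Free Selection

Let $\varphi$ be a CNF formula with a set $V$ of $n$ variables and a set $\Gamma$ of clauses. We regard $V$ and $\Gamma$ as disjoint sets of database elements. The instance $K_\varphi$ has a unary premise relation $R_\ell$ for each literal $\ell\in\{v,\neg v\}$ with $v\in V$, one more unary premise relation $R_*$, and a unary conclusion relation $B$:

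$$
R_\ell^I=\{v\}\cup\{c\in\Gamma:\ell\text{ occurs in }c\},\qquad R_*^I=\Gamma,\qquad B^J=V\cup\Gamma .
$$

For each premise relation $R_t$, it has the rule

$$
\rho_t:\quad R_t(x)\rightarrow B(x).
$$

Every rule has size 1, and none produces a false positive. Thus a selection is error-free exactly when its premise relations cover $V\cup\Gamma$. In particular,

$$
\mathcal D_\varphi=\{\rho_v:v\in V\}\cup\{\rho_*\}
$$

is an error-free selection of size $n+1$.

Put $u(\varphi)=0$ if $\varphi$ is satisfiable, and $u(\varphi)=1$ otherwise.

**Proposition 1.** *For every CNF formula $\varphi$ with $n$ variables, $\mu(K_\varphi)=n+u(\varphi)$.*

*Proof.* To cover a variable $v$, a selection must contain $\rho_v$ or $\rho_{\neg v}$. Hence $\mu(K_\varphi)\ge n$, while $\mathcal D_\varphi$ shows that $\mu(K_\varphi)\le n+1$.

The selections of size $n$ that cover $V$ consist of exactly one literal rule per variable, so they correspond to the truth assignments. Such a selection covers a clause exactly when its assignment satisfies that clause. Therefore $\mu(K_\varphi)=n$ if and only if $\varphi$ is satisfiable. ∎

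Now let $\psi$ be a second CNF formula, with $m$ variables. Take one copy of $K_\varphi$ and two copies of $K_\psi$. Rename elements and premise relations so that the three copies share only the symbol $B$, and let $K_{\varphi,\psi}$ be their union.

**Proposition 2.** *We have $\mu(K_{\varphi,\psi})=n+2m+2$ if and only if $\varphi$ is satisfiable and $\psi$ is unsatisfiable.*

*Proof.* Each rule derives facts only in its own copy. So a selection is error-free exactly when its part in each copy is error-free for that copy. By Proposition 1,

$$
\mu(K_{\varphi,\psi})=\mu(K_\varphi)+2\mu(K_\psi)=n+2m+u(\varphi)+2u(\psi).
$$

Finally, $u(\varphi)+2u(\psi)=2$ exactly when $u(\varphi)=0$ and $u(\psi)=1$. ∎

## Bi-Objective and Bi-Level Minimization

**Theorem 1** (Kolaitis, Popa, and Qian 2019). *Fix integers $a,r\ge1$ and either error measure, FP or FP+FN. On $(a,r)$-instances:*

- *Pareto Opt Solution and Bi-level Opt Solution are coNP-complete.*
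- *Pareto Front Membership and Bi-level Opt Value are DP-complete.*

*Proof.* The same argument applies to both measures and both orders.

*Membership.* To evaluate a rule, try all ways of matching its relational premise atoms to facts of $I$, and check variables, constants, and built-in predicates. There are at most $a$ atoms, so this takes polynomial time. Hence the feasibility and the cost of a selection can be computed in polynomial time.

By guessing a selection, we see that both of the following conditions are in NP:

1. Some feasible selection has cost $(e,s)$.
2. Some feasible selection has a cost that precedes $(e,s)$.

The value problem asks that (1) hold and (2) fail, so it is in DP. The solution problem asks that the given selection be feasible and that (2) fail for its cost, so it is in coNP.

*Hardness.* Under either measure, the feasible selections of error 0 are exactly the error-free ones. In either order, a cost precedes $(0,s)$ exactly when it is $(0,s')$ with $s'<s$. Hence, for every instance $K$ that has an error-free selection,

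$$
(0,s)\text{ is optimal for }K\iff s=\mu(K). \tag{$*$}
$$

The selection $\mathcal D_\varphi$ is feasible and has cost $(0,n+1)$. By $(*)$ and Proposition 1, it is optimal for $K_\varphi$ if and only if $\varphi$ is unsatisfiable. So the solution problem is coNP-hard.

By $(*)$ and Proposition 2, the pair $(0,\,n+2m+2)$ is optimal for $K_{\varphi,\psi}$ if and only if $\varphi$ is satisfiable and $\psi$ is unsatisfiable. So the value problem is DP-hard.

Both reductions run in polynomial time. They produce $(1,1)$-instances with $\mathrm{Eval}(\mathcal C,I)=J$, which are valid inputs for both measures and all $a,r\ge1$. ∎

The hard instances use no constants or built-in predicates, and none of their rules ever produces a false positive. The same constructions give the following further results of Kolaitis, Popa, and Qian.

**Corollary 1.** *Fix $a,r\ge1$ and either error measure. If the Pareto front of an $(a,r)$-instance can be listed in polynomial time, then P = NP.*

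*Proof.* By $(*)$ and Proposition 1, $\varphi$ is satisfiable if and only if $(0,n)$ appears in the front of $K_\varphi$. ∎

The last two problems ignore size. Given an instance and an integer $k$, Rule-Select asks whether the least error of a feasible selection is at most $k$, and Exact Rule-Select asks whether it equals $k$. For these problems only, we borrow the private false positives and the repair argument from Theorem 1 of Kolaitis, Popa, and Qian (2019).

**Corollary 2.** *Fix $a,r\ge1$ and either error measure. On $(a,r)$-instances, Rule-Select is NP-complete and Exact Rule-Select is DP-complete.*

*Proof.* Guessing a selection shows that Rule-Select is in NP. The least error equals $k$ exactly when it is at most $k$ and not at most $k-1$, so Exact Rule-Select is in DP.

Let $K$ be $K_\varphi$ or $K_{\varphi,\psi}$. Form $K'$ by inserting a different new element into each premise relation, leaving $J$ unchanged. In $K'$, a selection $\mathcal D$ has exactly $\mathrm{size}(\mathcal D)$ false positives. It has the same false negatives as in $K$, say $t$ of them.

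Each false negative is derived by some rule, so adding at most $t$ rules makes $\mathcal D$ error-free for $K$. Hence $\mathrm{size}(\mathcal D)+t\ge\mu(K)$. Conversely, a smallest error-free selection for $K$ is feasible for $K'$ and has error $\mu(K)$ there. The least error in $K'$ is therefore $\mu(K)$ under both measures.

Taking $K=K_\varphi$ and $k=n$ gives NP-hardness by Proposition 1. Taking $K=K_{\varphi,\psi}$ and $k=n+2m+2$ gives DP-hardness by Proposition 2. ∎

## Concluding Remarks

The coNP- and DP-hardness of Pareto-optimal rule selection are already present at the zero-error end of the front. At that end, the two error measures and the two orders agree, and one encoding of satisfiability settles every case. The construction separates satisfiable from unsatisfiable formulas by a single rule, so it does not address how well the front can be approximated within a constant factor.
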